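\documentclass[english]{amsart}

\usepackage{amsfonts,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\diff}{\mathop{}\mathopen{}\mathrm{d}}
\newcommand{\eqdef}{\stackrel{\text{\rm def.}}{=}}
\def\cadlag{c\`adl\`ag}
\renewcommand{\theenumi}{\alph{enumi}}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}

\title[A Short Construction of the Plasticity Process]{A Short Construction of the Plasticity Process of a Single Synapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The strength of a connection between two neurons changes with the timing of their spikes, and influences this timing in return. Robert and Vignoud have modeled this feedback, for a single synapse, by stochastic differential equations involving general \emph{plasticity kernels}. They have shown that there is a unique \cadlag{} adapted solution. The main assumptions are that the firing rate is continuous and vanishes at low potentials, that firing does not raise the potential, and that the ODE of the synaptic weight is well posed.

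A simpler proof of their theorem is given. When the weight is prescribed, the membrane potential is obtained by a finite recursion on each bounded time interval. Recomputing the weight from this potential then gives the exact solution up to one more pre-synaptic spike at each iteration. The argument is pathwise and uses no stopping time, Markov property or non-explosion lemma. As in the original proof, the solution map of the ODE is taken to be defined on the filtered kernels and to be measurable. Measurability is shown to be automatic when the ODE has a continuous right-hand side.
\end{abstract}

\maketitle

\hrule
\tableofcontents
\vspace{-8mm}
\hrule

\section{Introduction}

Learning is thought to rely on lasting changes in the \emph{synapses} through which neurons communicate. A spike of an input, or \emph{pre-synaptic}, neuron shifts the membrane potential $X$ of the output, or \emph{post-synaptic}, neuron by an amount $W$, the \emph{synaptic weight}. In models of spike-timing dependent plasticity, $W$ evolves according to the past spikes of both cells.

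Robert and Vignoud~\cite{RV} have proposed a framework containing a large number of such rules. Their main theorem, Theorem~4 in the arXiv version, states that the corresponding stochastic process exists and is unique. The present paper is devoted to a simpler proof of this result.

\subsection{The Feedback Between Potential and Weight}
The potential solves
\[
\diff X(t)=-X(t)\diff t+W(t-)\cN_\lambda(\diff t)-g(X(t-))\cN_{\beta,X}(\diff t),
\]
where
\begin{itemize}
\item $\cN_\lambda$ is the Poisson process of pre-synaptic spikes;
\item $\cN_{\beta,X}$ is the process of post-synaptic spikes, which occur at rate $\beta(X(t-))$;
\item $g\ge0$ is the loss of potential caused by a post-synaptic spike.
\end{itemize}
The weight is a functional of the whole past of these two spike trains. No growth or Lipschitz condition is imposed on this functional, so the assumptions give no deterministic bound on the firing rate.

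\subsection{Constructions in the Literature}
The proof in~\cite{RV} builds all components of the system together, from one spike of either neuron to the next. Each spike receives a mark, its instant is shown to be a stopping time with the strong Markov property, and auxiliary plasticity variables are attached to the spikes found so far. These instants are produced by the construction, so their accumulation has to be excluded afterwards, by contradiction, in Lemma~5 of~\cite{RV}. Finally the auxiliary variables are identified with those of the system. We know of no other proof, and the sequel~\cite{RV2} refers to~\cite{RV} on this point.

General existence results for equations driven by a Poisson process require more information on the intensity. Br\'emaud and Massouli\'e~\cite{BM} use a Picard iteration under a Lipschitz condition. Morariu-Patrichi and Pakkanen~\cite{MP} give a pathwise construction when the intensity is dominated by a Hawkes functional or by a suitable function of the number of past events. Neither type of condition is assumed in~\cite{RV}.

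\subsection{Contributions}
The theorem is proved under Assumptions~A of~\cite{RV}, read with two conventions on the ODE of the weight which the original proof also uses. They are stated in Section~\ref{sec:model}. The proof, in Section~\ref{sec:proof}, takes the weight as the only unknown and rests on two facts.
\begin{enumerate}
\item \textsc{A prescribed weight bounds the potential in advance.}\\
On a bounded time interval, only finitely many Poisson points can then cause a spike, and they are known before the equation is solved.
\item \textsc{The weight acts only at pre-synaptic spikes.}\\
Its values up to the $n$th of these spikes therefore determine it up to the next one. These instants are given data, and they tend to infinity.
\end{enumerate}
The marks, the stopping times, the strong Markov property, the non-explosion lemma and the identification step are no longer needed. What remains is a finite recursion for one real variable and an induction on the single Relation~\eqref{eq:key}.

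The tools are classical. The role of the sign of $g$ and of the vanishing of $\beta$ is taken from Lemma~5 of~\cite{RV}; here they are used before the construction instead of after it. Discarding Poisson points above a bound on the rate is the thinning idea of Lewis and Shedler~\cite{LS}. Prescribing an input and then looking for a fixed point is usual for mean-field neuronal models, see Cormier et al.~\cite{CTV}. The iteration is a form of the method of steps for delay equations~\cite{BC}, and of the fixed point argument for causal feedback systems, see Liu and Lee~\cite{LL}. The contribution of this paper is to apply it to the weight, with the pre-synaptic spikes as steps.

\section{The Model of Neural Plasticity}\label{sec:model}

The model and its notations are those of~\cite{RV}.

\subsection{Definitions and Notations}
Let $\cM_+(\R_+)$ be the space of non-negative Radon measures on $\R_+$, and $\cM_p(\R_+)$ the subspace of point measures. On the latter, $\cG_t$ is the $\sigma$-field generated by the maps $m\mapsto m((0,s])$, $s\le t$.

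The randomness comes from two independent Poisson processes: $\cN_\lambda$ on $\R_+$, with rate $\lambda>0$, and $\cP$ on $\R_+^2$, with rate $1$. Their restrictions to $(0,t]$ and $\R_+\times(0,t]$ are $\cF_t$-measurable, where $(\cF_t)$ is the filtration of the probability space. We set $t_0=0$ and write $t_1<t_2<\cdots$ for the positive instants of $\cN_\lambda$, so that $t_n\to+\infty$. The post-synaptic spikes associated to a \cadlag{} function $X$ form the point measure
\[
\cN_{\beta,X}(\diff t)\eqdef\cP\bigl((0,\beta(X(t-))],\diff t\bigr).
\]

\begin{definition}[Plasticity Kernel]\label{def:kernel}
A measurable map $\Gamma:\cM_p(\R_+)^2\to\cM_+(\R_+)$ is a plasticity kernel if, for every $t>0$, the restriction of $\Gamma(m_1,m_2)$ to $[0,t]$ is a $\cG_t\otimes\cG_t$-measurable function of $(m_1,m_2)$.
\end{definition}
In particular, this restriction is determined by those of $m_1$ and $m_2$ to $(0,t]$.

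\subsection{The Plasticity Process}
Fix two plasticity kernels $\Gamma_p$ and $\Gamma_d$, for potentiation and depression, a constant $\alpha>0$, an interval $K_W\subset\R$ and a real function $M$ on $\R_+^2\times K_W$.

\begin{definition}
A plasticity process is a \cadlag{} solution $(X,\Omega_p,\Omega_d,W)$, with values in $\R\times\R_+^2\times K_W$, of
\begin{equation}\label{eq:syst}
\begin{cases}
\diff X(t)=-X(t)\diff t+W(t-)\cN_\lambda(\diff t)-g(X(t-))\cN_{\beta,X}(\diff t),\\
\diff\Omega_a(t)=-\alpha\Omega_a(t)\diff t+\Gamma_a(\cN_\lambda,\cN_{\beta,X})(\diff t),\qquad a\in\{p,d\},\\
\diff W(t)=M(\Omega_p(t),\Omega_d(t),W(t))\diff t.
\end{cases}
\end{equation}
\end{definition}
The first two lines are integrated over $(0,t]$, path by path. The third has the meaning given in Assumption~A-c below; in particular $W$ is continuous.

\medskip
\noindent
{\bf Assumptions~A}
\begin{enumerate}
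\item \textsc{Activation Function.}\\
The function $\beta:\R\to\R_+$ is continuous and vanishes on $(-\infty,-c_\beta]$, for some $c_\beta\ge0$.
\item \textsc{Loss of Potential.}\\
The function $g:\R\to\R_+$ is continuous and, for some $c_g\ge0$, satisfies $g(x)\le\max(c_g,x)$ everywhere.
\item \textsc{Equation of the Weight.}\\
For each $w_0\in K_W$ and each \cadlag{} piecewise-continuous input $h=(h_1,h_2)$, exactly one continuous function $y:\R_+\to K_W$ satisfies
\begin{equation}\label{eq:ode}
y(0)=w_0,\qquad y'(t)=M(h(t),y(t))\text{ whenever $h$ is continuous at $t$}.
\end{equation}
It is denoted by $S[h]$, the value $w_0$ being fixed.
\end{enumerate}

\medskip
The proof in~\cite{RV} defines the weight by applying $S$ to exponential filters of the kernels, and treats the result as an adapted process. It thus reads Assumption~A-c with two tacit conventions, which we keep.
\begin{itemize}
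\item[(C1)] \emph{These filters, see Relation~\eqref{eq:filter}, are admissible inputs.} If ``piecewise-continuous'' allows countably many jumps, this holds for all kernels. If it allows only finitely many on bounded intervals, it holds when the measures $\Gamma_a(m_1,m_2)$ have finitely many atoms on bounded intervals, as in all examples of~\cite{RV}. Our proof is valid with either meaning.
\item[(C2)] \emph{The maps $h\mapsto S[h](t)$ are measurable} for the $\sigma$-field generated by the coordinates. This serves only for adaptedness. Appendix~\ref{app} shows that it is automatic when $M$ is continuous. For discontinuous $M$, it is not derived from Assumption~A-c, either here or in~\cite{RV}.
\end{itemize}

\begin{theorem}[Robert and Vignoud]\label{th}
Suppose that Assumptions~A hold, with Conventions~\textup{(C1)} and~\textup{(C2)}. For every initial state $(x_0,\omega_{0,p},\omega_{0,d},w_0)$ in $\R\times\R_+^2\times K_W$, there is exactly one \cadlag{} solution of System~\eqref{eq:syst}, and it is adapted.
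\end{theorem}

\section{Construction of the Plasticity Process}\label{sec:proof}

Except when measurability is discussed, a realization of $(\cN_\lambda,\cP)$ is fixed.

\subsection{The Membrane Potential for a Prescribed Weight}

\begin{lemma}[Prescribed Weight]\label{lem}
Under Assumptions~A-a and~A-b, if $w$ is a continuous function on $\R_+$, the equation
\begin{equation}\label{eq:Xw}
\diff X(t)=-X(t)\diff t+w(t)\cN_\lambda(\diff t)-g(X(t-))\cN_{\beta,X}(\diff t),\qquad X(0)=x_0,
\end{equation}
has a unique \cadlag{} solution on each interval $[0,T]$, hence a unique \cadlag{} solution $X^w$ on $\R_+$. If $w$ is a continuous adapted process, then $X^w$ is adapted.
\end{lemma}

\begin{proof}
Set
\[
R\eqdef|x_0|+\int_{(0,T]}|w(s)|\,\cN_\lambda(\diff s)\quad\text{and}\quad b\eqdef\sup_{x\le R}\beta(x)<+\infty,
\]
and let $\cP_b$ be the restriction of $\cP$ to $(0,b]\times(0,T]$. Since $g\ge0$, any solution on $[0,T]$, driven by $\cP$ or by $\cP_b$, satisfies
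\[
X(t)\le x_0e^{-t}+\int_{(0,t]}e^{-(t-s)}w(s)\,\cN_\lambda(\diff s)\le R,
\]
and so $\beta(X(t-))\le b$. Replacing $\cP$ by $\cP_b$ therefore does not change the set of solutions on $[0,T]$.

Now $\cN_\lambda$ and $\cP_b$ have finitely many points up to time $T$. The equation says that $X'=-X$ between their instants and that, at such an instant $t$, the potential moves from $x=X(t-)$ to
\[
x+w(t)\,\cN_\lambda(\{t\})-g(x)\,\cP_b\bigl((0,\beta(x)]\times\{t\}\bigr).
\]
This finite recursion defines exactly one path. If $w$ is adapted, then $b$ and all the data of the recursion are $\cF_T$-measurable, and so is $X(T)$.
\end{proof}

\subsection{The Synaptic Weight as a Fixed Point}

Note first that the ODE does not anticipate: for $T>0$,
\begin{equation}\label{eq:causal}
\text{the solution of~\eqref{eq:ode} on $[0,T]$ is unique and depends only on $h|_{[0,T)}$.}
\end{equation}
Indeed, let $\tilde h$ be equal to $h$ before $T$, and to the constant $h(T-)+(1,1)$ from $T$ on. Continue any solution on $[0,T]$ with this constant input. No derivative is required at the jump $T$, so the function obtained is $S[\tilde h]$.

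\begin{proof}[Proof of Theorem~\ref{th}]
For a continuous function $w$ and $a\in\{p,d\}$, define
\begin{equation}\label{eq:filter}
\Omega_a^w(t)\eqdef\omega_{0,a}e^{-\alpha t}+\int_{(0,t]}e^{-\alpha(t-s)}\,\Gamma_a(\cN_\lambda,\cN_{\beta,X^w})(\diff s),
\end{equation}
and let $\Psi(w)\eqdef S[\Omega^w]$, where $\Omega^w=(\Omega_p^w,\Omega_d^w)$. Multiplication by $e^{\alpha t}$ shows that $\Omega^w$ is the only solution of the second line of~\eqref{eq:syst} when $X=X^w$. By Lemma~\ref{lem}, the solutions of~\eqref{eq:syst} are thus exactly the paths $(X^W,\Omega^W,W)$ with $W=\Psi(W)$.

For every $n\ge0$,
\begin{equation}\label{eq:key}
v=w\text{ on }[0,t_n]\quad\Longrightarrow\quad\Psi(v)=\Psi(w)\text{ on }[0,t_{n+1}].
\end{equation}
Indeed, before time $t_{n+1}$, Equation~\eqref{eq:Xw} uses the weight only at $t_1,\ldots,t_n$. Hence $X^v=X^w$ on $[0,t_{n+1})$. Definition~\ref{def:kernel} gives $\Omega^v=\Omega^w$ on this interval, and Property~\eqref{eq:causal} applies.

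\smallskip
\noindent\textsc{Uniqueness.}
Two fixed points agree at $t_0=0$, hence on every $[0,t_n]$ by~\eqref{eq:key}.

\smallskip
\noindent\textsc{Existence.}
Let $W_0\equiv w_0$ and $W_{n+1}=\Psi(W_n)$. Since $W_1(0)=W_0(0)$, Relation~\eqref{eq:key} gives $W_{n+1}=W_n$ on $[0,t_n]$ for all $n$. There is therefore a continuous function $W$ on $\R_+$ equal to $W_n$ on each $[0,t_n]$. By~\eqref{eq:key} again, $\Psi(W)=W_{n+1}=W$ on each $[0,t_{n+1}]$.

\smallskip
\noindent\textsc{Adaptedness.}
If $w$ is adapted, so are $X^w$, by Lemma~\ref{lem}, and $\Omega^w$, by Definition~\ref{def:kernel}. By~\eqref{eq:causal}, $\Psi(w)(t)=S[\Omega^w(\cdot\wedge t)](t)$, which is $\cF_t$-measurable by~(C2). All the $W_n$ are thus adapted, and so are their pointwise limit $W$ and the processes $X^W$ and $\Omega^W$.
\end{proof}

\noindent
{\bf Remarks.}
\begin{enumerate}
\item Of Assumptions~A-a and~A-b, the proof uses only that $\beta$ and $g$ are non-negative Borel functions and that $\beta$ is bounded on each half-line $(-\infty,R]$. Their continuity and the upper bound on $g$ can be dropped.
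\item The Poisson distribution and the independence of $\cN_\lambda$ and $\cP$ play no role. It is enough that these point processes be locally finite and adapted. If $\cN_\lambda$ has fewer than $n$ points, read $[0,t_n]$ as $\R_+$.
\item The argument requires the pre-synaptic spikes to be given in advance, as they are in Theorem~\ref{th}. Nothing is claimed for recurrent networks.
\end{enumerate}

\appendix

\section{Measurability of the Solution Map}\label{app}

This appendix is not used in the proof of Theorem~\ref{th}. It checks Convention~(C2) for continuous $M$, which includes the additive and multiplicative rules of Section~2.3 of~\cite{RV}. The argument is the classical one by which uniqueness implies continuous dependence, see Chapter~II of Hartman~\cite{Hart}.

We use two standard facts on the Skorokhod topology, see Sections~12 and~16 of Billingsley~\cite{Bill}. Its Borel $\sigma$-field is generated by the coordinates. A convergent sequence is uniformly bounded on compact intervals, and converges at each continuity point of its limit.

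\begin{proposition}
If Assumption~A-c holds and $M$ is continuous, then $S$ is continuous from the set of admissible inputs, with the Skorokhod topology, to the space of continuous functions, with locally uniform convergence. In particular \textup{(C2)} holds.
\end{proposition}

\begin{proof}
A \cadlag{} input has at most countably many jumps, and a continuous function with a bounded derivative outside a countable set is Lipschitz. Since $M$ is continuous, Relation~\eqref{eq:ode} is therefore equivalent to
\[
y(t)=w_0+\int_0^tM(h(s),y(s))\diff s.
\]

Let $h^k\to h$, and set $y_k=S[h^k]$ and $y=S[h]$. Fix $T>0$, and take $\varepsilon>0$ small enough for the set $J$ of points of $K_W$ at distance at most $\varepsilon$ from $y([0,T])$ to be compact. Suppose that, for infinitely many $k$, the function $|y_k-y|$ reaches $\varepsilon$ on $[0,T]$, for the first time at $\tau_k$.

The functions $y_k(\cdot\wedge\tau_k)$ take their values in $J$, and are thus uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, along a subsequence, they converge uniformly on $[0,T]$ to a function $z$, and $\tau_k$ converges to some $\tau$. Dominated convergence gives
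\[
z(t)=w_0+\int_0^{t\wedge\tau}M(h(s),z(s))\diff s,\qquad t\le T.
\]
By Property~\eqref{eq:causal}, $z=y$ on $[0,\tau]$. This contradicts the identity
\[
|z(\tau)-y(\tau)|=\lim_k|y_k(\tau_k)-y(\tau_k)|=\varepsilon.
\]
Hence $y_k\to y$ uniformly on $[0,T]$.
\end{proof}

\end{document}
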